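# Auditing an External Lasso: Honest Inference at Rate $1/\sqrt{ns}$, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-assisted inference seeks confidence intervals that shorten when an external fit is accurate and keep their coverage when it is not. For an arbitrary fit the saving is at most a constant factor. We show that it is unbounded when the fit is known to be a Lasso, even if its training size and penalty $\lambda$ are concealed. The setting is Gaussian linear regression in dimension $p$, with row-summable covariance and precision matrices, $n$ labelled rows, and an external study drawn from the same model. Our intervals are asymptotically valid uniformly over all coefficient vectors, all external sample sizes of at least $\log p$, and all data-dependent penalties. Under support-recovery conditions, with $s\to\infty$ strong coefficients, $s\log^2p=o(n)$ and $\lambda\ll\min(n^{-1/2},s^{-1})$, their length is of order at most $\lambda+1/\sqrt{ns}$. With known covariance, a lower bound matches their length at inactive coordinates to within the factor $1-\alpha$, and gives the exact leading constant once $\lambda\ll1/\sqrt{ns}$. The gain comes from the Lasso's bias: at inactive coordinates it vanishes if the study publishes a least-squares refit instead. It survives an unknown shift in the external design when the precision matrix is diagonally dominant with a fixed margin, and can vanish when the margin is zero.

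*Keywords:* covariate shift, external model, high-dimensional inference, honest confidence interval, Lasso, lower bound.

## 1 Introduction

Fitted models circulate more freely than the data behind them. An analyst with a small labelled sample may be handed the coefficients of a much larger study, with no reliable account of how large that study was or how it was tuned. The question is how much shorter a confidence interval can become as a result, if its coverage must not depend on the quality of the study.

Zhang, Ye and Li (2026) address this question with the Debiased External-model-Assisted Lasso (DEAL). Given an accurate external fit and $\kappa$ unlabelled rows per labelled row, DEAL shortens the debiased-Lasso interval by the factor $1/(1+\kappa)$. It is intended to retain coverage at any level of accuracy. Its central limit theorem, however, assumes that the remaining bias is $o(n^{-1/2})$ (their Theorem 2, condition (i)). Some such assumption is unavoidable. By an argument of Pratt (1961), a correct but untrusted guess can shorten a 95% interval by at most 15% on average.

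The external fit in their simulations is not an arbitrary guess. It is a Lasso trained on the target population, with a sample size that varies between experiments. We show that for this kind of input their aim can be achieved, with an unbounded gain and no unlabelled rows. The Lasso displaces all of its $s$ strong coefficients in proportion to one number, its penalty. The labelled rows therefore estimate that number at rate $1/\sqrt{ns}$. The sparsity of the fit, in turn, certifies that its sampling noise is small compared with the penalty. A bound on the penalty thus becomes a bound on the error at any given coordinate.

Three bodies of work bear on these results. The first is inference by debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) and by prediction-powered correction (Angelopoulos et al., 2023). These intervals shrink at the root-$n$ rate. The second concerns limits on adaptation. Pratt's bound has counterparts in sparse regression (Cai and Guo, 2017), convex regression models (Armstrong and Kolesár, 2018), and the combination of unbiased and biased samples (Chen, Zhang and Ye, 2021). One can escape them by asking only for coverage averaged across coordinates (Armstrong, Kolesár and Plagborg-Møller, 2022). We keep coordinate-wise coverage and use knowledge of the external algorithm instead.

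The third reads information from shrinkage. Copas (1983) studied the calibration slope of a predictor on fresh data. Closest to our estimator, Wang and Gong (2018) recover a hidden penalty from the stationarity equations, but they require the training data. Ewald and Schneider (2018) build confidence sets around a low-dimensional Lasso whose design and penalty are known. We know of no earlier result that gives honest intervals, or their optimal length, from a Lasso whose data, sample size and penalty are all hidden.

We make four contributions, all for Gaussian designs and an external study that shares the target's coefficients and noise level.

1. We construct intervals whose validity needs no sparsity of the true coefficients and no accuracy of the fit (Theorem 1).
2. Under support-recovery conditions we bound their length and prove a corresponding lower bound (Theorem 2). For identity covariance, an inactive coordinate and a sufficiently accurate fit, the optimal 95% interval has $0.85/\sqrt s$ times the debiased-Lasso length.
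3. Under the same conditions, refitting the external coefficients destroys the gain at inactive coordinates (Theorem 3).
4. Under an unknown external design, strict diagonal dominance of its precision matrix preserves the gain and weak dominance does not (Theorem 4).

Section 2 fixes the model and Section 3 describes the procedure. Section 4 gives its theory, Section 5 treats comparisons and covariate shift, and Section 6 concludes. Proofs are in the supplementary material.

## 2 Problem setup and assumptions

### 2.1 Motivation

An external study with data $(X_A,y_A)$ of $m$ rows publishes

$$b=\arg\min_{b'}\ \frac1{2m}\|y_A-X_Ab'\|_2^2+\lambda\|b'\|_1 .\tag{1}$$

The solution is characterised by

$$X_A^\top(y_A-X_Ab)/m=\lambda g,\qquad \|g\|_\infty\le1,\qquad g_l=\operatorname{sgn}(b_l)\ \text{ if }b_l\ne0 .\tag{2}$$

Write $\delta=\beta-b$ for the error, where $\beta$ is the true coefficient vector. With an infinite external sample of covariance $\Sigma_A$, (2) reads $\Sigma_A\delta=\lambda g$. If $\Sigma_A=I$, each active coefficient falls short by exactly $\lambda$, and each inactive one is within $\lambda$ of the truth. The active coordinates are then replicate readings of a number that bounds every error.

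In a finite sample the discrepancy

$$\xi=\lambda g-\Sigma_A\delta$$

is not zero. The analyst cannot assume that it is small, because $m$ and $\lambda$ are hidden. False positives, for example, err in the opposite direction and could cancel the readings. The main task is to control $\xi$ from observable quantities.

### 2.2 Data structure and parameter of interest

We observe $b$ and a labelled sample $(X_0,y_0)$ of $n$ rows. The target is a coordinate $\beta_j$. Let $\mathcal C_K$ be the set of covariance matrices $\Sigma$ such that $\Sigma$ and $\Sigma^{-1}$ have all absolute row sums at most a known constant $K$. Their eigenvalues lie in $[1/K,K]$.

**Assumption 1 (Design and noise).** The two samples are independent. Their rows are i.i.d. $N(0,\Sigma)$ and $N(0,\Sigma_A)$ respectively, with $\Sigma,\Sigma_A\in\mathcal C_K$. In both, $y=x^\top\beta+\varepsilon$ with independent noise $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$.

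**Assumption 2 (External fit).** We have $m\ge\log p$, and $b$ solves (1) at a penalty $\lambda>0$ that may be any function of the external sample.

Almost surely, for all $\lambda>0$, the solution of (1) is unique and has at most $m$ non-zero entries (Tibshirani, 2013). Put $\Omega=\Sigma^{-1}$, $\Omega_A=\Sigma_A^{-1}$ and $\ell=\log p$. Limits are taken as $n,p\to\infty$ with $\ell/n\to0$. Fix $\gamma\in(0,1)$ and $\alpha\in(0,1/2)$, and let

$$z_\alpha=\Phi^{-1}(1-\alpha),\qquad \psi_\alpha=\int_0^\infty\Phi(z_\alpha-t)\,dt=\mathbb E\{z_\alpha+N(0,1)\}_+ .$$

At $\alpha=0.05$, $\psi_\alpha/z_{\alpha/2}\approx0.85$.

### 2.3 Honesty, length and regular sequences

An interval $I$ is *honest* over a family of laws if $\liminf_n\inf P(\beta_j\in I)\ge1-\alpha$, the infimum being over the family.

Length is measured after discarding events of vanishing probability. An upper bound on the *mean length* is a bound on $\mathbb E[|I|1_{A_n}]$ for some events with $P(A_n)\to1$. A lower bound holds for every such sequence of events.

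The next assumption is used only for statements about length.

**Assumption 3 (Regular sequence).** Let $S=\operatorname{supp}\beta$ and $s=|S|$. Let $v$ be supported on $S$ with $v_S=(\Sigma_{A,SS})^{-1}\operatorname{sgn}(\beta_S)$, and put $g^0=\Sigma_Av$. For fixed $d$ and $\iota\in(0,1]$:

(a) each row of $\Omega_A$ has at most $d$ non-zero entries, and $|g^0_l|\le1-\iota$ for $l\notin S$;

(b) $s\to\infty$, $s\le p^{1-\gamma}$ and $s\ell^2=o(n)$;

(c) $\lambda$ is deterministic, $C_0\sigma\sqrt{\ell/m}\le\lambda=o(\sigma/s)$, and $\min_S|\beta_l|\gg\lambda+\sigma\sqrt{\ell/n}$.

Here $C_0$ is a sufficiently large constant depending on $(K,\iota)$.

Part (a) contains the irrepresentable condition of Zhao and Yu (2006). It holds for first-order autoregressive designs with a fixed parameter (Section 5.2).

The *reduced family* of a regular sequence keeps $\Sigma,\Sigma_A,\sigma$ and $m$ at their true values. Only a deterministic penalty and a coefficient vector with at most $4s$ non-zero entries may vary. Our lower bounds require honesty over this family alone, or a stated modification of it. They grant knowledge of $\Sigma$, so they hold with any number of unlabelled target rows.

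## 3 The Lasso audit

### 3.1 Algorithmic pipeline

Choose any sequence $\eta=\eta_n\downarrow0$, and put $\omega=\sqrt\eta+\ell^{-1/4}$ and $\epsilon=\sqrt\omega$. The procedure has four stages.

*Stage 1 (audit set).* Choose $T\subseteq\operatorname{supp}b$ as a function of $b$, for example the whole support or its large entries. Let $k=|T|$ and $\hat s=\|b\|_0$. Let $\bar g$ equal $\operatorname{sgn}(b)$ on $T$ and zero elsewhere.

*Stage 2 (screen).* Compute $r=y_0-X_0b$, $\hat\sigma=\|r\|_2/\sqrt n$ and $\rho=\hat\sigma\sqrt{\ell/n}$. Check that

- (C1) $k\ge1$ and $\hat s\le\min\{p^{1-\gamma},\ kp^\eta,\ \eta\sqrt{kn}/\ell\}$;
- (C2) $\|X_0^\top r/n\|_\infty\le3\sqrt K\rho$;
- (C3) $\min_{l\in T}|b_l|\ge\rho/\eta$.

*Stage 3 (upper confidence bound for the penalty).* Let $v$ be supported on $T$ with $v_T=(\Sigma_{TT})^{-1}\bar g_T$. Put $q=v^\top\bar g=v^\top\Sigma v$, so that $k/K\le q\le Kk$. Set

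$$U=\left(\frac{v^\top X_0^\top r}{nq}+\frac{z_\alpha\hat\sigma}{\sqrt{nq}}\right)_+ ,$$

and check that

- (C4) $\hat sU\le\eta\hat\sigma$.

*Stage 4 (interval).* Let

$$c_j=(\Omega\bar g)_j,\qquad w_j=\sum_{l\notin T}|\Omega_{jl}|,\qquad a_j^\pm=(w_j\pm c_j)_+ .$$

If all four checks pass, report

$$I_j=\big[\,b_j-(a_j^-+\epsilon)U,\ \ b_j+(a_j^++\epsilon)U\,\big].\tag{3}$$

Otherwise report $\mathbb R$. To guard against that outcome, one may intersect (3) with any other honest interval and divide $\alpha$ between them.

If $\Sigma$ is unknown, the *covariance-free* version replaces $a_j^\pm$ by $K$ and uses

$$U=\left(\frac{\bar g^\top X_0^\top r}{nk}+z_\alpha\hat\sigma\sqrt{\frac K{nk}}\right)_+ .$$

### 3.2 What the screen certifies

The screen locates the errors only to within $\sqrt{\ell/n}$, far more coarsely than the final interval. This is nevertheless enough to make $\xi$ negligible relative to the unknown penalty.

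**Proposition 1 (Certificate).** *Suppose Assumptions 1–2 hold, and let $J$ be a deterministic index set with $|J|\le p^\eta$. There is an event, whose probability tends to one uniformly over all laws and rules for $T$, on which (C1)–(C3) imply:*

(i) $\lambda\ge c\,\hat\sigma\sqrt{\ell/m}$;

(ii) $\|\xi_T\|_2+\|(\Omega_A\xi)_T\|_2\le C\omega\lambda\sqrt k$;

(iii) *if also $\hat s\lambda\le2\eta\hat\sigma$, then* $\max_{j\in J}|\delta_j-\lambda(\Omega_Ag)_j|\le C\omega\lambda$.

*The constants $c,C>0$ depend only on $(K,\gamma)$.*

Part (i) says that a fit passing the screen must have used a penalty well above its own noise level. An upper bound on $\lambda$ is therefore also a lower bound on the hidden sample size.

## 4 Asymptotic theory for the audit

### 4.1 Validity

**Theorem 1 (Uniform coverage).** *Suppose Assumptions 1–2 hold with $\Sigma_A=\Sigma$, and let $J$ be deterministic with $|J|\le p^\eta$. For both versions of the audit,*

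$$\liminf_n\ \inf\ P(\beta_j\in I_j\text{ for all }j\in J)\ge1-\alpha .$$

*The infimum is over all $\Sigma\in\mathcal C_K$, $\beta\in\mathbb R^p$, $\sigma>0$, $m\ge\log p$, and all rules for $\lambda$ and $T$.*

Cross-validated penalties and dense $\beta$ are included. No multiplicity correction is needed, because the whole error probability is spent on the single number $\lambda$.

### 4.2 Optimal length

Along a regular sequence, evaluate $q,c_j,w_j,a_j^\pm$ at $T=S$ and $\bar g=\operatorname{sgn}\beta$. Put

$$L_j=a_j^++a_j^-,\qquad \pi=\frac{\sigma}{\sqrt{nq}}\asymp\frac{\sigma}{\sqrt{ns}} .$$

For upper bounds we take $T=\operatorname{supp}b$ and let $\eta$ decrease slowly enough that

$$\frac{s\ell^2}{n}+\frac{s\lambda}{\sigma}+\frac{\sigma\sqrt{\ell/n}}{\min_S|\beta_l|}=o(\eta^2).\tag{4}$$

**Theorem 2 (Length and lower bound).** *Consider a regular sequence with $\Sigma_A=\Sigma$ and $\sqrt n\lambda/\sigma\to0$.*

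(i) *Under (4), the interval (3) has mean length at most*
$$L_j\lambda+L_j\psi_\alpha\pi+o(\lambda+\pi).$$
*The covariance-free interval has length $O_P(\lambda+\pi)$.*

(ii) *Every interval honest over the reduced family has mean length at least*
$$2(1-\alpha)w_j\lambda+L_j\psi_\alpha\pi-o(\lambda+\pi).$$

*If $j\notin S$, then $L_j=2w_j\ge2/K$.*

At inactive coordinates the two bounds agree to within the factor $1-\alpha$. When $\lambda=o(\pi)$, they agree up to $o(\pi)$ at every coordinate. In that regime, for $\Sigma=I$, the optimal mean length is asymptotic to

$$\frac{2\psi_\alpha\sigma}{\sqrt{ns}}\quad(j\notin S),\qquad\qquad \frac{\psi_\alpha\sigma}{\sqrt{ns}}\quad(j\in S).$$

No amount of external or unlabelled data improves on this.

The alternatives behind part (ii) use a larger penalty than their sample size calls for. The bound persists, on average over a small neighbourhood, when the study is known to be well tuned and only its size is hidden.

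**Proposition 2 (Tuned penalty, hidden sample size).** *In Theorem 2, let $j\notin S$ and $\lambda=C_0\sigma\sqrt{\ell/m}=O(\pi)$. Modify the reduced family so that $m$ varies and the penalty always equals $C_0\sigma\sqrt{\ell/m}$. Then the bound in part (ii) holds for the mean length averaged over a $N(0,\sigma^2I_s/n)$ perturbation of $\beta_S$.*

## 5 Comparison and robustness

### 5.1 Refitting, and comparison with DEAL

Call the least-squares fit of $y_A$ on the columns selected by (1) the *refit*. Refitting removes the shrinkage bias, and with it the quantity that the audit measures.

**Theorem 3 (Two cases with no gain in rate).** *Consider a regular sequence with $\Sigma_A=\Sigma$, and let $j\notin S$. Every interval honest over the reduced family has mean length at least*

$$\{2\psi_\alpha-o(1)\}\,\sigma\sqrt{\Omega_{jj}/n}\tag{5}$$

*in each of the following cases:*

(a) *the Lasso is published and $\sqrt n\lambda/\sigma\to\infty$;*

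(b) *the refit is published in place of the Lasso.*

*If the Lasso is published and $\sqrt n\lambda/\sigma$ is bounded away from zero, the mean length is at least of order $\sigma/\sqrt n$.*

Wherever the debiased Lasso is asymptotically normal with variance $\sigma^2\Omega_{jj}/n$, Pratt's interval for the guess zero attains (5) without any external fit. In case (b) the external study is therefore of no first-order use at coordinate $j$, however large it is.

Case (b) also limits procedures that, like DEAL, accept any coefficient vector. Suppose such a procedure is honest for refitted inputs. At an inactive coordinate of a regular sequence, its 95% interval cannot be shorter than $0.85$ times the debiased-Lasso interval on all labelled rows. DEAL's ratio $1/(1+\kappa)$ can be arbitrarily small, so its bias condition cannot be dropped.

For a Lasso input with $\lambda\asymp\sigma\sqrt{\ell/m}$, the picture is different. Along regular sequences with $m\gg n\ell$, Theorem 2 gives inactive coordinates the effective sample size

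$$n_{\rm eff}\asymp\min\{m/\log p,\ ns\}.$$

Under Gaussian design, Zhang, Ye and Li (2026, Section S3) obtain their constant-factor gain from the sufficient condition $m\gg ns\log p$. The audit needs support-recovery conditions that they do not impose. Under those conditions its gain is unbounded once $m\gg n\log p$, and Theorem 3 shows that this threshold is necessary at inactive coordinates. At $m\asymp ns\log p$ the effective sample size reaches its ceiling $ns$.

### 5.2 Covariate shift in the external design

Now let $\Sigma$ be known and $\Sigma_A$ unknown. Let $\mathcal D_\theta$ consist of the $\Sigma_A\in\mathcal C_K$ with

$$\sum_{l'\ne l}|\Omega_{A,ll'}|\le\theta\,\Omega_{A,ll}\quad\text{for every }l .$$

Diagonal dominance of an inverse Gram matrix is known to make Lasso paths monotone (Duan et al., 2012). Here it determines whether the bias is visible on the active set.

An autoregressive design with parameter $\phi$ has $\theta=2|\phi|/(1+\phi^2)<1$. For any $\theta<1$, the identity $(\Omega_Ag^0)_l=0$ off $S$ gives $|g_l^0|\le\theta\|g^0\|_\infty$ there. The irrepresentable condition then holds with $\iota=1-\theta$.

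For $\theta<1$, the *shift-aware* audit replaces $a_j^\pm$ by $K$ and uses

$$U=\frac K{1-\theta}\left(\frac{\bar g^\top\Omega X_0^\top r}{nk}+z_\alpha\hat\sigma\sqrt{\frac K{nk}}\right)_+ .$$

**Theorem 4 (The boundary $\theta=1$).**

(i) *For fixed $\theta<1$, the shift-aware audit satisfies the conclusion of Theorem 1 uniformly over $\Sigma_A\in\mathcal D_\theta$. Along regular sequences with $\Sigma_A\in\mathcal D_\theta$, $\sqrt n\lambda/\sigma\to0$ and (4), its length is $O_P(\lambda+\sigma/\sqrt{ns})$.*

(ii) *Let $K\ge4$. Consider a regular sequence with $\Sigma=\Sigma_A=I$ and $s^2=o(\min\{n,p\})$, and let $j\notin S$. Enlarge the reduced family by allowing every $\Sigma_A\in\mathcal D_1$. Then every honest interval has mean length at least $\{2\psi_\alpha-o(1)\}\sigma/\sqrt n$.*

### 5.3 Scope of the guarantees

Coverage requires Assumptions 1–2 and either no shift or strict dominance. Finite length is proved only along regular sequences. Table 1 collects the length results.

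**Table 1.** *Shortest honest mean length, to first order, at an inactive coordinate of a regular sequence with $\Sigma=\Sigma_A=I$ and $\sigma=1$.*

| What the analyst knows | Condition | Length |
|---|---|---|
| Lasso, no shift | $\lambda\ll(ns)^{-1/2}$ | $2\psi_\alpha/\sqrt{ns}$ |
| Lasso, no shift | $(ns)^{-1/2}\ll\lambda\ll n^{-1/2}$ | between $2(1-\alpha)\lambda$ and $2\lambda$ |
| Lasso, no shift | $\lambda\gg n^{-1/2}$ | at least $2\psi_\alpha/\sqrt n$ |
| Refit, no shift | none further | at least $2\psi_\alpha/\sqrt n$ |
| Lasso, $\Sigma_A\in\mathcal D_\theta$, $\theta<1$ | $\lambda\ll n^{-1/2}$ | of order $\lambda+(ns)^{-1/2}$ |
| Lasso, $\Sigma_A\in\mathcal D_1$ | $K\ge4$, $s^2\ll\min(n,p)$ | at least $2\psi_\alpha/\sqrt n$ |

## 6 Discussion

The inferential value of an external model depends on the algorithm that produced it, and not only on its accuracy. A Lasso and its refit may both be nearly exact, yet only the Lasso shortens honest intervals at an inactive coordinate by an unbounded factor. Its errors are governed by one parameter that can be measured far more precisely than any single coefficient.

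The results have clear limits. The external study must share the target's coefficients; if it could differ at coordinate $j$, Pratt's bound would apply again. The proofs use Gaussian rows and an exact, unweighted Lasso. They are asymptotic, the error term $\omega$ decays slowly, and no numerical study is reported. We have not determined the optimal length for weak signals, or the sharp bound at active coordinates with $|c_j|>w_j$ when $\lambda$ is not negligible compared with $\pi$. Other norm penalties satisfy an analogue of (2), and whether they admit a similar audit is open.

# Supplementary Material

Throughout, $n$ is large and $c,C$ are positive constants that may change between occurrences. A vector $x_H$ is padded with zeros when needed, and $\|x\|_\Sigma^2=x^\top\Sigma x$. Write $\hat\Sigma=X_A^\top X_A/m$ and $D=\hat\Sigma-\Sigma_A$.

We use Bernstein's inequality in the following form (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Let $(Y_i,Y_i')$ be i.i.d. centred Gaussian pairs with standard deviations $a,a'$. With probability at least $1-2e^{-x}$,

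$$\Big|\frac1m\sum_{i\le m}Y_iY'_i-\mathbb EY_1Y'_1\Big|\le Caa'\Big(\sqrt{x/m}+x/m\Big).\tag{S.1}$$

We also use $P(|\chi^2_m/m-1|>x)\le2e^{-mx^2/8}$ for $0<x\le1$.

## S1 Proofs for Section 3 (the certificate)

**Lemma S1 (Labelled sample).** *Let $R=\sigma^2+\|\delta\|_\Sigma^2$. For any vector $v$ determined by the external sample,*

$$\frac{v^\top X_0^\top r}n=\frac{\hat\sigma^2}R\,v^\top\Sigma\delta+\frac{\hat\sigma\|v\|_\Sigma}{\sqrt n}\,\varpi G .\tag{S.2}$$

*Here $\varpi\in[0,1]$ is determined by the external sample, and $G\sim N(0,1)$ is independent of that sample and of $r$. With probability $1-o(1)$, uniformly,*

$$|\hat\sigma^2/R-1|\le\sqrt{\ell/n},\qquad \|X_0^\top r/n-(\hat\sigma^2/R)\Sigma\delta\|_\infty\le2\sqrt K\rho .\tag{S.3}$$

*Proof.* Condition on the external sample. The entries of $r$ are i.i.d. $N(0,R)$. Also $X_0v=(v^\top\Sigma\delta/R)\,r+\zeta$, where $\zeta$ is independent of $r$ and has i.i.d. centred Gaussian entries of variance at most $\|v\|_\Sigma^2$. This gives (S.2). For (S.3), use the chi-squared bound, and (S.2) at $v=e_1,\dots,e_p$ with a union bound. ∎

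The next lemma treats the small coefficients of $\beta$ as noise, which removes any need for sparsity of $\beta$. Let $\bar s$ be a power of two with $\bar s\le2\min(m,p^{1-\gamma})$. Let $H$ index the $\bar s$ largest entries of $|\beta|$, and define

$$h=\beta_{H^c},\qquad \tilde\varepsilon=y_A-X_A\beta_H,\qquad \tilde\sigma^2=\sigma^2+\|h\|^2_{\Sigma_A},$$
$$\tau=\tilde\sigma/\sqrt m,\qquad W=X_A^\top\tilde\varepsilon/m-\Sigma_Ah .$$

**Lemma S2 (External sample).** *With probability $1-o(1)$, uniformly, the following hold for all such $\bar s$ and both $B\in\{I,\Omega_A\}$:*

(a) $\|BW\|_\infty\le C\tau\sqrt\ell$ *and* $\max_{j\in J}|(BW)_j|\le C\omega\tau\sqrt\ell$;

(b) $\|(BW)_{T'}\|_2\le C\omega\tau\sqrt{|T'|\ell}$ *for every $T'\subseteq H$ with $\bar s\le2|T'|p^\eta$;*

(c) *at least $3\bar s$ entries of $h+\Omega_AW$ exceed $c\tau\sqrt\ell$ in absolute value;*

(d) *every entry of $BD$ is at most $C\sqrt{\ell/m}$ in absolute value, and $\|(BDu)_F\|_2\le C\ell\sqrt{\bar s/m}\,\|u\|_2$ whenever $|F|\le\bar s$ and $\|u\|_0\le2\bar s$.*

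*Proof.* There are $O(\ell)$ values of $\bar s$. It therefore suffices to bound each failure probability by $Ce^{-c\sqrt\ell}$.

Let $\zeta\sim N(0,1)$ be independent of everything else, and set

$$Z=\frac{X_A^\top\tilde\varepsilon}{\|\tilde\varepsilon\|_2}-\frac{\|\tilde\varepsilon\|_2}{\tilde\sigma^2}\Sigma_Ah+\frac{\zeta}{\tilde\sigma}\Sigma_Ah .$$

By Gaussian conditioning, $Z\sim N(0,\Sigma_A)$ is independent of $\tilde\varepsilon$. With $\tau'=\|\tilde\varepsilon\|_2/m$,

$$W=\tau'Z+W',\qquad W'=\Big(\frac{\|\tilde\varepsilon\|_2^2}{m\tilde\sigma^2}-1-\frac{\zeta\tau'}{\tilde\sigma}\Big)\Sigma_Ah .$$

Outside an event of the required probability, $|\zeta|\le\ell^{1/4}$ and $|\|\tilde\varepsilon\|_2^2/(m\tilde\sigma^2)-1|\le\ell^{1/4}/\sqrt m$. Since $m\ge\ell$ and $\|\Sigma_Ah\|_2\le\sqrt K\tilde\sigma$, it follows that $\tau/2\le\tau'\le2\tau$ and $\|BW'\|_2\le C\tau\ell^{1/4}$.

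Part (a) now follows from Gaussian tail bounds and $\log|J|\le\eta\ell$.

For (b), Gaussian concentration gives $\|(BZ)_{T'}\|_2\le C(\sqrt k+x)$ with probability at least $1-e^{-x^2/2}$, for each $T'$ of size $k$. Take $x^2=2k\log(e\bar s/k)+2k+2\sqrt\ell$. Sum over the at most $(e\bar s/k)^k$ subsets of $H$ of size $k$, and then over $k$. The claim follows because $\log(e\bar s/k)\le C+\eta\ell$.

For (c), note that $\Omega_A\succeq I/K$. Hence $\Omega_AZ$ has the law of $Z'+K^{-1/2}Z''$, with $Z''$ standard Gaussian and independent of $Z'$. Given $Z'$ and $\tilde\varepsilon$, the entries of $h+\tau'\Omega_AZ$ are independent. Each exceeds $\tau'\sqrt{\gamma\ell/K}$ in absolute value with probability at least $1-\Phi(\sqrt{\gamma\ell})\ge cp^{-\gamma/2}/\sqrt\ell$. The expected number that do so is at least $cp^{1-\gamma/2}/\sqrt\ell\gg\bar s$. Chebyshev's inequality and the bound on $W'$ give (c).

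For (d), apply (S.1) to $w^\top BDu$. Coordinate vectors give the first claim. For the second, take $1/4$-nets of the unit spheres on each pair of supports, with at most $(9p)^{3\bar s}$ pairs of points in all. This bounds the bilinear form on unit vectors by $C(\sqrt{\bar s\ell/m}+\bar s\ell/m)$. As $\bar s\le2m$, that is at most $C\ell\sqrt{\bar s/m}$. ∎

**Proof of Proposition 1.** Work on the events of Lemmas S1 and S2, and suppose (C1)–(C3) hold. Take $\bar s$ with $\hat s\le\bar s<2\hat s$. This value is admissible by (C1) and $\hat s\le m$. Put $u=b-\beta_H$. Then $\|u\|_0\le2\bar s$ and $\delta=h-u$, and (2) becomes

$$\xi=W-Du .\tag{S.4}$$

*Step 1 (crude localisation).* By (C2) and (S.3), $\|\Sigma\delta\|_\infty\le C\rho$, and hence $\|\delta\|_\infty\le C\rho$. At least one of the $\bar s+1$ largest entries of $|\beta|$ lies outside $\operatorname{supp}b$. Therefore

$$\|h\|_\infty\le\|\delta\|_\infty,\qquad\|u\|_\infty\le2\|\delta\|_\infty .$$

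For $l\in T$, (C3) gives $|\beta_l|\ge\rho/\eta-C\rho>\|h\|_\infty$. Thus $T\subseteq H$. By (C1),

$$\|u\|_2\le C\hat\sigma\sqrt{\bar s\ell/n}\le C\eta\hat\sigma\sqrt{k/(\bar s\ell)}=o(\hat\sigma).$$

Since $R=\sigma^2+\|h-u\|_\Sigma^2$ and $\hat\sigma^2/R\to1$, this also yields $\tilde\sigma\asymp\hat\sigma$. Lemma S2(d) now gives

$$\|(BDu)_F\|_2\le C\eta\tau\sqrt{k\ell}\qquad\text{whenever }|F|\le\bar s .\tag{S.5}$$

*Step 2 (the penalty dominates the noise).* By Lemma S2(c), there is a set $F$ of $\bar s$ coordinates outside $\operatorname{supp}u$ on which $|h+\Omega_AW|\ge c\tau\sqrt\ell$. On $F$, (S.4) reads $\lambda\Omega_Ag=h+\Omega_AW-\Omega_ADu$. As $\|\Omega_Ag\|_\infty\le K$,

$$K\lambda\sqrt{\bar s}\ge c\tau\sqrt{\bar s\ell}-C\eta\tau\sqrt{k\ell}.$$

Hence $\lambda\ge c\tau\sqrt\ell$, which proves (i).

*Step 3 (the audit set).* Apply Lemma S2(b) and (S.5) to $T$. They give $\|(B\xi)_T\|_2\le C\omega\tau\sqrt{k\ell}\le C\omega\lambda\sqrt k$, which is (ii).

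*Step 4 (single coordinates).* We have $\delta=\lambda\Omega_Ag-\Omega_AW+\Omega_ADu$. By Lemma S2(d), part (i) and the hypothesis of (iii),

$$\|\Omega_ADu\|_\infty\le C\sqrt{\ell/m}\,\|u\|_1\le C\frac{\hat s\lambda}{\hat\sigma}\|\delta\|_\infty\le C\eta\|\delta\|_\infty .$$

The first bound in Lemma S2(a) then gives $\|\delta\|_\infty\le C\lambda+C\eta\|\delta\|_\infty$, so $\|\delta\|_\infty\le C\lambda$. The second bound gives (iii). ∎

## S2 Proofs for Section 4 (validity and length)

**Proof of Theorem 1.** If a check fails, coverage is automatic. Suppose all checks pass, and work on the events of Proposition 1 and (S.3). Note that (C1) gives $\sqrt{\ell/n}\le\eta$.

Since $v$ is supported on $T$, we have $v^\top g=q$. Also $\|v\|_2\le K\sqrt k$ and $q\ge k/K$. Proposition 1(ii) therefore gives

$$v^\top\Sigma\delta=\lambda q-v^\top\xi=\lambda q\{1+O(\omega)\}.\tag{S.6}$$

The event $\{G\ge-z_\alpha\}$ in (S.2) has probability $1-\alpha$. On it, $U\ge(1-C\omega)\lambda$. Then (C4) gives $\hat s\lambda\le2\eta\hat\sigma$, so Proposition 1(iii) applies.

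By (2), $|(\Omega g)_j-c_j|\le w_j$, so $-a_j^-\le(\Omega g)_j\le a_j^+$. Moreover $a_j^\pm\le K$. For every $j\in J$,

$$\pm\delta_j\le(a_j^\pm+C\omega)\lambda\le(a_j^\pm+\epsilon)U .$$

For the covariance-free version, repeat the argument with $v=\bar g$. Use $v^\top g=k$, $\|v\|_\Sigma^2\le Kk$ and $|(\Omega g)_j|\le K$. ∎

The next lemma uses the primal–dual witness method of Wainwright (2009). From here on $\tau=\sigma/\sqrt m$, $\bar g=\operatorname{sgn}\beta$, and $X_S$ denotes the columns of $X_A$ in $S$.

**Lemma S3 (Local form of the fit).** *Let the external study have covariance $\Sigma_A\in\mathcal C_K$, coefficient $\beta'$ and deterministic penalty $\lambda'$, with $s^2\ell=o(m)$. Suppose $\Sigma_A(\beta'-b^\circ)=\lambda'g'$, where:*

- *$b^\circ$ has sign vector $\bar g$, and $g'_S=\bar g_S$;*
- *$\min_S|b^\circ_l|\gg\tau\sqrt\ell$ and $\|\beta'-b^\circ\|_2=o(\sigma)$;*
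- *for $l\notin S$, the margin $\lambda'(1-|g'_l|)$ is at least $C_1\tau\sqrt\ell$, except on a set of bounded size, where it is $\gg\tau$.*

*Here $C_1$ depends only on $K$. With probability tending to one, $b$ has sign vector $\bar g$ and*

$$b_S=\hat\Sigma_{SS}^{-1}(X_S^\top y_A/m-\lambda'\bar g_S)=b_S^\circ+u_S .\tag{S.7}$$

*The law of $u$ depends on $(\beta',b^\circ)$ only through $\beta'-b^\circ$. Moreover $\|u\|_2=O_P(\tau\sqrt s)$, and $\|u\|_\infty\le C\tau\sqrt\ell$ with probability tending to one.*

*Proof.* Let $W=X_A^\top(y_A-X_Ab^\circ)/m-\lambda'g'$, which has mean zero. Let $u$ be supported on $S$ with $u_S=\hat\Sigma_{SS}^{-1}W_S$. The second equality in (S.7) then holds. Since $s^2\ell=o(m)$, the eigenvalues of $\hat\Sigma_{SS}$ are bounded below with probability tending to one. Hence $\|u\|_2=O_P(\tau\sqrt s)$.

Define

$$a_l=(\Sigma_{A,SS})^{-1}e_l\quad(l\in S),\qquad a_l=e_l-(\Sigma_{A,SS})^{-1}\Sigma_{A,Sl}\quad(l\notin S).$$

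These vectors have bounded norm. Because $(W-\hat\Sigma u)_S=0$,

$$a_l^\top W-a_l^\top Du=\begin{cases}u_l,&l\in S,\\[2pt] e_l^\top X_A^\top\{y_A-X_A(b^\circ+u)\}/m-\lambda'g'_l,&l\notin S.\end{cases}$$

By (S.1), each $a_l^\top W$ is $O_P(\tau)$, and their maximum is at most $C\tau\sqrt\ell$ with probability tending to one. Also

$$\max_l|a_l^\top Du|=O_P(\sqrt{\ell/m})\,\|u\|_1=O_P(\tau s\sqrt{\ell/m})=o_P(\tau).$$

Thus $b^\circ+u$ has sign vector $\bar g$ and satisfies (2). It is therefore the Lasso solution. ∎

Take $C_0\ge2C_1/\iota$. Along a regular sequence, Assumption 3(c) gives $s^2\ell=o(m)$, and $\|v\|_\infty=\|\Omega_Ag^0\|_\infty\le K$. So the lemma applies to the true law, with $g'=g^0$ and $b^\circ=\beta-\lambda v$.

**Lemma S4 (Pratt's comparison).** *Let $P$ and $P'$ have coefficients $\beta$ and $\beta'$ and the same $\Sigma$ and $\sigma$. Suppose the laws of the published fit differ by $o(1)$ in total variation, and $n\|\beta'-\beta\|_\Sigma^2/\sigma^2\to t^2$ with $t\ge0$. If $P'(x\in I)\ge1-\alpha-o(1)$, then $P(x\in I)\ge\Phi(z_\alpha-t)-o(1)$.*

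*Proof.* At a cost of $o(1)$, give the fit the same law under $P'$ as under $P$. The likelihood ratio then involves only the labelled sample. Its logarithm is asymptotically $N(-t^2/2,t^2)$ under $P$ and $N(t^2/2,t^2)$ under $P'$. Apply the Neyman–Pearson lemma to the event $\{x\notin I\}$. ∎

Such bounds are converted into lengths by Pratt's identity

$$\mathbb E[|I|1_{A_n}]=\int P(\{x\in I\}\cap A_n)\,dx .\tag{S.8}$$

**Proof of Theorem 2.**

*Part (i).* By Lemma S3, with probability tending to one, $T=S$ and $\|\delta\|_\infty\le C\lambda$. Hence $R/\sigma^2\to1$ and $\|\Sigma\delta\|_\infty=o(\rho)$. By (S.3) and (4), checks (C1)–(C3) pass with probability tending to one.

On an event of probability tending to one, (S.2) and (S.6) give

$$U\le\{1+o(1)\}\{\lambda+\pi(z_\alpha+\varpi G)_+\}.$$

By (4), $sU=o_P(\eta\sigma)$, so (C4) also passes. Convexity gives $\mathbb E(z_\alpha+\varpi G)_+\le\psi_\alpha$. Since $|I_j|=(L_j+2\epsilon)U$, the first claim follows. The same argument bounds the covariance-free $U$ by $O_P(\lambda+\pi)$.

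*Part (ii), Step 1 (alternatives).* Fix $M>1$ and put $\nu_0=1-1/M$. Let $F=\operatorname{supp}(\Omega e_j)\setminus S$, so that $|F|\le d$. For $t\in[0,M]$ and $|\nu|\le\nu_0$, let $g'$ equal $g^0$ off $F$, and put $g'_l=\nu\operatorname{sgn}(\Omega_{jl})$ on $F$. With $b^\circ=\beta-\lambda v$, define

$$\lambda'=\lambda+t\pi,\qquad \beta'=b^\circ+\lambda'\Omega g' .$$

Then

$$\beta'_j=b_j^\circ+(\lambda+t\pi)(c_j+\nu w_j).\tag{S.9}$$

With $f=g'-g^0$, we have $\beta'-\beta=t\pi v+\lambda'\Omega f$. So $\beta'$ has at most $s+d^2$ non-zero entries. Since $v^\top f=0$ and $n\lambda'^2/\sigma^2\to0$,

$$n\|\beta'-\beta\|_\Sigma^2/\sigma^2=t^2+n\lambda'^2f^\top\Omega f/\sigma^2=t^2+o(1).$$

*Step 2 (the fits are indistinguishable).* Lemma S3 applies to $(\beta',\lambda')$ with exceptional set $F$. Consider the middle expression in (S.7) under the two laws. Given $X_A$, it is Gaussian under both, with the same covariance $\tau^2\hat\Sigma_{SS}^{-1}$. Because $(\Sigma(\beta'-\beta))_S=(\lambda'-\lambda)\bar g_S$, the means differ by $\hat\Sigma_{SS}^{-1}(D(\beta'-\beta))_S$. Furthermore,

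$$\mathbb E\|(D(\beta'-\beta))_S\|_2^2\le Cs\|\beta'-\beta\|_2^2/m .$$

The conditional Kullback–Leibler divergence is therefore

$$O_P\big(s\|\beta'-\beta\|_2^2/\sigma^2\big)=O_P(s/n)=o_P(1).\tag{S.10}$$

By Pinsker's inequality, the two laws of $b$ differ by $o(1)$ in total variation.

*Step 3 (integration).* Lemma S4 gives $P(\beta'_j\in I)\ge\Phi(z_\alpha-t)-o(1)$. The argument applies along every sequence of admissible pairs $(t,\nu)$, so the bound is uniform in them.

Now use (S.8) on three disjoint ranges of (S.9).

- The range $t=0$, $|\nu|\le\nu_0$ contributes $2\nu_0(1-\alpha)w_j\lambda$.
- The range $\nu=\nu_0$, $0<t\le M$ is used if $c_j+\nu_0w_j>0$. It lies to the right of the first.
- The range $\nu=-\nu_0$, $0<t\le M$ is used if $c_j-\nu_0w_j<0$. It lies to the left of the first.

The last two together contribute

$$\{(\nu_0w_j+c_j)_++(\nu_0w_j-c_j)_+\}\,\pi\int_0^M\Phi(z_\alpha-t)\,dt .$$

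The total error is $o(\lambda+\pi)$. Letting $M\to\infty$ proves (ii).

Finally, if $j\notin S$, then $0=v_j=(\Omega g^0)_j$. This forces $|c_j|\le w_j$, so $L_j=2w_j\ge2\Omega_{jj}\ge2/K$. ∎

**Proof of Proposition 2.** Use the alternatives above, with an external sample size $m'$ such that

$$\lambda'=C_0\sigma\sqrt{\ell/m'}=(\lambda+t\pi)\{1+o(1)\}.$$

To absorb the rounding of $m'$, change $\nu$ by $o(1)$ so that $\beta'_j$ keeps its value in (S.9). This is possible because $w_j\ge1/K$. Since $\lambda'=O(\pi)$, we have $m'\ge cns\ell$, and likewise for $m$.

Add to both $\beta$ and $\beta'$ a random vector $\Xi$, supported on $S$, with $\Xi_S\sim N(0,\sigma^2I_s/n)$. This leaves coordinate $j$ unchanged. With probability tending to one, $\|\Xi\|_\infty\le C\sigma\sqrt{\ell/n}$, so Lemma S3 still applies. It gives $b=b^\circ+\Xi+u$ with probability tending to one, where $u$ is independent of $\Xi$ and $n\|u\|_2^2/\sigma^2=O_P(1/\ell)$.

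Condition on $u$. Under the alternative, $(b-b^\circ)_S\sim N(u_S,\sigma^2I_s/n)$. Given $b$, the labelled sample has coefficient $\beta'+(b-b^\circ)-u$. Setting $u=0$ changes this joint law by a Kullback–Leibler divergence of

$$n(\|u\|_2^2+\|u\|_\Sigma^2)/(2\sigma^2)=o_P(1).$$

The same holds under the true law, with $\beta$ in place of $\beta'$. In the two resulting experiments $b$ has the same law, and given $b$ the coefficients differ by $\beta'-\beta$. The proof of Lemma S4 and Step 3 above now apply unchanged. ∎

## S3 Proofs for Section 5 (comparison and robustness)

**Proof of Theorem 3.** For $t\in[0,M]$, let $x=\pm t\sigma/\sqrt{n\Omega_{jj}}$ and $\beta'=\beta+x\Omega e_j$. Then

$$\beta'_j=\pm t\sigma\sqrt{\Omega_{jj}/n},\qquad n\|\beta'-\beta\|^2_\Sigma/\sigma^2=t^2,\qquad(\Sigma(\beta'-\beta))_S=0 .$$

In case (a) take $\lambda'=\lambda$. In case (b) take $\lambda'=\lambda+2|x|/\iota$. In both cases $|x|\le\iota\lambda'/2$ for large $n$. Lemma S3 therefore applies with

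$$b^\circ=\beta-\lambda'v,\qquad g'=g^0+(x/\lambda')e_j,$$

and the selected set is $S$ under both laws with probability tending to one.

On that event the published vector is (S.7) in case (a), and $\hat\Sigma_{SS}^{-1}X_S^\top y_A/m$ in case (b). In either case, given $X_A$, these expressions are Gaussian with a common covariance, and their means differ by $\hat\Sigma_{SS}^{-1}(D(\beta'-\beta))_S$. So (S.10) holds.

Lemma S4 and (S.8) bound the mean length below by

$$\Big\{2\int_0^M\Phi(z_\alpha-t)\,dt-o(1)\Big\}\sigma\sqrt{\Omega_{jj}/n}.$$

Letting $M\to\infty$ gives (5). If $\sqrt n\lambda/\sigma$ is only bounded away from zero, the argument for case (a) applies with a small fixed $M>0$. ∎

**Proof of Theorem 4.**

*Part (i).* Proposition 1 does not require $\Sigma_A=\Sigma$. Apply (S.2) with $v=\Omega\bar g$, where $\bar g$ is as in Stage 1. Then $\|v\|^2_\Sigma\le Kk$ and

$$v^\top\Sigma\delta=\bar g^\top\delta=\lambda\,\bar g^\top\Omega_Ag-\bar g^\top\Omega_A\xi .$$

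For $l\in T$, diagonal dominance gives

$$(1-\theta)/K\le\bar g_l(\Omega_Ag)_l\le K .$$

By Proposition 1(ii), $|\bar g^\top\Omega_A\xi|\le C\omega\lambda k$. Hence $U\ge(1-C\omega)\lambda$ on $\{G\ge-z_\alpha\}$, and coverage follows as in Theorem 1. Along a regular sequence the checks pass as in Theorem 2(i), and the upper bound in the last display gives $U=O_P(\lambda+\sigma/\sqrt{ns})$.

*Part (ii), Step 1 (a design that hides the bias).* Assign to each $l\in S$ two partners $l_1,l_2$. Draw them uniformly without replacement from outside $S\cup\{j\}$. Let the alternative $\Sigma_A$ be the identity except on each triple $(l,l_1,l_2)$, where

$$\Sigma_A=\begin{pmatrix}1&1/2&1/2\\1/2&3/4&1/4\\1/2&1/4&3/4\end{pmatrix},\qquad \Omega_A=\begin{pmatrix}2&-1&-1\\-1&2&0\\-1&0&2\end{pmatrix}.$$

This design lies in $\mathcal D_1$. For $t\in[0,M]$, let $\mu=t\sigma/\sqrt n$ and $x=\pm\mu$, and put

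$$f=\mu\sum_{l\in S}\bar g_l(e_{l_1}+e_{l_2}),\qquad \beta'=\beta+f+xe_j,\qquad\lambda'=\lambda+\mu .$$

Take $b^\circ=\beta-\lambda\bar g$. The vector $\Sigma_A(\beta'-b^\circ)$ equals $\lambda'\bar g_l$ at $l\in S$, and $(\lambda'-\lambda/2)\bar g_l$ at the partners of $l$. It equals $x$ at $j$ and zero elsewhere. Every margin is thus at least $\lambda/2$, and Lemma S3 applies.

*Step 2 (the fits are indistinguishable).* Under both laws, $X_S$ has i.i.d. standard Gaussian entries. Under the alternative,

$$y_A=X_S(\beta_S+\mu\bar g_S)+\varepsilon',$$

where $\varepsilon'$ is independent of $X_S$ with i.i.d. Gaussian entries of variance $\sigma^2+(s+1)\mu^2$.

Given $X_S$, the two versions of (S.7) are Gaussian. Their means differ by $\mu\hat\Sigma_{SS}^{-1}D_{SS}\bar g_S$, and $\|D_{SS}\bar g_S\|_2^2=O_P(s^2/m)$. Their covariances differ by the factor $1+O(s/n)$. The Kullback–Leibler divergence is $O_P(s^2/n+s^3/n^2)=o_P(1)$, whatever the partners.

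*Step 3 (the labelled sample cannot find the partners).* We use the second-moment method, as in Ingster, Tsybakov and Verzelen (2010). Let $Q$ be the law of the labelled sample at $\beta+xe_j$, and let $\bar Q$ be its law at $\beta'$, averaged over the partners. For an independent copy $f'$ of $f$, Gaussian integration gives

$$1+\chi^2(\bar Q,Q)=\mathbb E\Big\{\Big(1-\frac{f^\top f'}{\sigma^2}\Big)^2-\frac{\|f\|_2^4}{\sigma^4}\Big\}^{-n/2}\le e^{4s^2t^4/n}\,\mathbb E\,e^{2t^2V},$$

where $V$ is the overlap of the two partner sets. The variable $V$ is hypergeometric, so its moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). Thus

$$\mathbb Ee^{2t^2V}\le\exp\Big\{\frac{4s^2(e^{2t^2}-1)}{p-s-1}\Big\}\to1 ,$$

and $\chi^2(\bar Q,Q)\to0$.

*Step 4 (conclusion).* Every alternative has $\beta'_j=x$, so an honest interval covers $x$ with probability at least $1-\alpha-o(1)$ under their mixture. By Steps 2 and 3, that mixture is within $o(1)$ in total variation of the product of $Q$ and the true law of $b$. Lemma S4 gives $P(x\in I)\ge\Phi(z_\alpha-t)-o(1)$, uniformly for $t\le M$. Integrate by (S.8) and let $M\to\infty$. ∎
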